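# Universality and Exact Complexity of a Class of Multi-Leader-Follower Games with Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Fukushima reduced a class of multi-leader-follower games, with bilinear payments and an equality-constrained strictly convex quadratic follower, to variational inequalities. We determine what happens when the follower also has $k$ linear inequality constraints. The leaders have polyhedral strategy sets and quadratic costs with a strongly monotone gradient mapping, and equilibria are exact, global and in pure strategies. For $k=1$, the equilibrium set has an exact description by affine variational inequalities, and deciding existence is NP-complete. For $k=2$ and arbitrarily many leaders, every compact semialgebraic set is homeomorphic, through an affine map, to an equilibrium set, and deciding existence is $\exists\mathbb R$-complete. Hence these games have in general no exact linear complementarity or mixed-integer linear formulation, of any size. When $k$ is part of the input, deciding existence is complete for the class $\exists\mathbb R^{\rm NP}$, which contains both $\exists\mathbb R$ and $\Sigma_2^p$. This holds already for two leaders.

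**Keywords:** Multi-leader-follower game · variational inequality · existential theory of the reals · universality

**AMS Subject Classification:** 90C33, 91A65, 68Q17, 14P10

## 1 Introduction

In a multi-leader-follower game, several leaders move simultaneously, and each anticipates the reaction of the lower level. Such games are a standard model of electricity markets, where firms bid and a system operator then solves a dispatch problem. A leader-follower (L/F) Nash equilibrium is a tuple of strategies at which every leader attains a global optimum.

Pang and Fukushima [2] gave a small game without an equilibrium and proposed convexified remedial models. Ehrenmann [3] showed that equilibria can form continua. Leyffer and Munson [4] wrote the leaders' stationarity conditions as complementarity problems, and Ruiz, Conejo and Smeers [5] turned such conditions into mixed-integer linear programs. Kulkarni and Shanbhag [6] proved existence for games with a quasi-potential. Herty, Steffensen and Thünen [7] treated a quadratic class in which the leaders' problems remain convex.

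Hu and Fukushima [1] considered games in which each leader makes a bilinear payment to one follower, who solves a strictly convex quadratic program with equality constraints. Under a strong monotonicity assumption, they showed that the equilibrium exists, is unique, and solves a variational inequality (VI). In [1, Remark 5.2] they noted that their approach does not extend directly to inequality constraints, such as nonnegativity of the dispatch, and they suggested a heuristic for that case.

Less is known about complexity. Carvalho et al. [8] proved that equilibrium existence is $\Sigma_2^p$-hard when each leader has a separate linear follower. Kapron and Samieefar [9] obtained PPAD-completeness results for approximate equilibria of relaxed models. With a single leader, bilevel linear programming lies in NP [10] and is NP-complete even with one upper-level variable [11]. Nonlinear algebraic phenomena are known in other kinds of games. Datta [12] proved a universality theorem for mixed equilibria of finite games, and Schaefer and Štefankovič [13] proved $\exists\mathbb R$-completeness of a decision problem about such equilibria. Duguet et al. [14] gave mixed-integer games with quadratic costs that have only irrational equilibria.

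In this paper, we add $k$ linear inequalities to the follower's problem of [1], with $N$ leaders who have quadratic costs and polyhedral strategy sets (Assumption 2.1). The follower's response is then piecewise affine, so one might expect the equilibrium set to be a finite union of polyhedra. We show that this is true for $k\le1$, and that for $k=2$ every compact semialgebraic set occurs. We also classify the existence problem as in Table 1.

**Table 1.** Deciding existence of a L/F Nash equilibrium under Assumption 2.1

| | $k=0$ | $k=1$ | fixed $k\ge2$ | $k$ in the input |
|---|---|---|---|---|
| fixed $N\ge2$ | always exists [1] | NP-complete | NP-complete | $\exists\mathbb R^{\rm NP}$-complete |
| $N$ in the input | always exists [1] | NP-complete | $\exists\mathbb R$-complete | $\exists\mathbb R^{\rm NP}$-complete |

The data are rational, and the dimensions of the strategies are part of the input. All lower bounds hold with bounded strategy sets for the leaders and with a follower who has only $k$ variables and the constraints $y\ge0$. In particular, the problem is $\Sigma_2^p$-hard, but it does not belong to $\Sigma_2^p$ unless $\exists\mathbb R\subseteq\Sigma_2^p$.

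Section 2 gives definitions and known facts, and Section 3 describes the piecewise structure of the game. Sections 4, 5 and 6 treat one, a fixed number of, and arbitrarily many inequalities. Section 7 gives an explicit example, and Section 8 concludes.

## 2 Preliminaries

We write $(t)_+=\max\{t,0\}$, componentwise for vectors. The *size* of a rational object is its binary encoding length. The problem VI$(X,F)$ asks for $x\in X$ with $F(x)^T(x'-x)\ge0$ for all $x'\in X$.

### 2.1 Multi-Leader-Follower Games with Inequality Constraints

Let $x=(x^1,\dots,x^N)=(x^\nu,x^{-\nu})\in\mathbb R^n$, $X=\prod_\nu X^\nu$ and $y\in\mathbb R^m$.

**Leader $\nu$'s Problem.**
$$\underset{x^\nu}{\text{minimize}}\quad \omega_\nu(x)+(x^\nu)^TD_\nu y\qquad\text{subject to}\quad x^\nu\in X^\nu .$$

**Follower's Problem.**
$$\underset{y}{\text{minimize}}\quad \tfrac12y^TBy+c^Ty-\sum_\nu(x^\nu)^TD_\nu y\qquad\text{subject to}\quad Ay+a=0,\ \ Gy+g\ge0 .$$

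The matrix $G$ has $k$ rows. Every game in this paper satisfies the following assumption, which can be checked in polynomial time.

**Assumption 2.1.**

(a) Each $X^\nu$ is a nonempty polyhedron.

(b) Each $\omega_\nu$ is quadratic, and $F_\omega=(\nabla_{x^\nu}\omega_\nu)_{\nu=1}^N$ is strongly monotone, that is, its Jacobian is positive definite.

(c) $B$ is symmetric positive definite, $A$ has full row rank (it may be absent), and the follower's constraints are feasible.

The follower has a unique response $y(x)$, which is continuous in $x$. Put $\Theta_\nu(x)=\omega_\nu(x)+(x^\nu)^TD_\nu y(x)$.

**Definition 2.1.** *A point $x\in X$ is a L/F Nash equilibrium iff $\Theta_\nu(x)\le\Theta_\nu(\xi,x^{-\nu})$ for all $\nu$ and all $\xi\in X^\nu$. The set of these points is denoted by $\mathcal E$. The existence problem asks whether $\mathcal E\ne\emptyset$ for a game with rational data.*

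### 2.2 Complexity Classes

Below, $\Phi$ denotes a quantifier-free formula over the reals, built from $0,1,+,-,\times,=,<$, and $\Psi$ denotes a Boolean circuit. Reductions are polynomial-time many-one reductions. The class $\exists\mathbb R$ consists of the problems reducible to deciding sentences $\exists\xi\,\Phi(\xi)$.

**Definition 2.2.** *The class $\exists\mathbb R^{\rm NP}$ consists of the problems reducible to deciding sentences*
$$\exists b\in\{0,1\}^p\ \Big[\ \exists\xi\in\mathbb R^{p'}\ \Phi(b,\xi)\quad\text{and}\quad\forall b'\in\{0,1\}^{p''}\ \Psi(b,b')\ \Big].\tag{1}$$

This class contains $\exists\mathbb R$ and $\Sigma_2^p$. The notation refers to real machines with oracles [15]: a nondeterministic machine can guess all its NP queries and their answers in advance, which leads to (1). We use only Definition 2.2.

We need the following known facts.

**Proposition 2.1.**

(a) *Convex quadratic programs with rational data are solvable exactly in polynomial time* [16]. *A strongly monotone affine VI on a nonempty polyhedron has a unique solution* [17]. *For rational data, this solution is rational and computable in polynomial time, since minimizing the complementarity gap is a convex quadratic program.*

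(b) *For a fixed number of variables, solvability of a system of weak and strict quadratic inequalities with rational coefficients is decidable in polynomial time* [18].

(c) *From $\Phi(\xi)$ one can compute in polynomial time a system of quadratic equations in $(\xi,\xi')$, with integer coefficients, whose solution set projects onto $\{\xi:\Phi(\xi)\}$* [13].

(d) *There is a polynomial $\varpi$ such that every solvable system of quadratic equations of size at most $L$ has a solution of norm at most $2^{2^{\varpi(L)}}$; see* [13].

(e) *Every closed semialgebraic set is a finite union of sets defined by finitely many weak polynomial inequalities* [19, Section 2.7].

## 3 Piecewise Structure of the Game

Call $I\subseteq\{1,\dots,k\}$ a *basis* iff the matrix $A_I$ formed by the rows of $A$ and $G_I$ has full row rank. Impose the inequalities in $I$ as equations and drop the others. The resulting follower is of the type studied in [1], and its response is
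$$y_I(x)=r_I+Q_I\sum_\nu D_\nu^Tx^\nu,\qquad Q_I=B^{-1}-B^{-1}A_I^T(A_IB^{-1}A_I^T)^{-1}A_IB^{-1},$$
with a constant vector $r_I$. The matrix $Q_I$ is symmetric positive semidefinite, and its kernel is the range of $A_I^T$. The multiplier $\lambda_I(x)$ of the constraints in $I$ is also affine in $x$. Define
$$R_I=\{x:\ \lambda_I(x)\ge0,\ \ G_jy_I(x)+g_j\ge0\ \ (j\notin I)\},$$
$$\Theta_{\nu,I}(x)=\omega_\nu(x)+(x^\nu)^TD_\nu y_I(x),\qquad F_I=(\nabla_{x^\nu}\Theta_{\nu,I})_{\nu=1}^N .$$
The polyhedron $R_I$ is given by $k$ inequalities.

**Lemma 3.1.** *The polyhedra $R_I$ cover $\mathbb R^n$, and $y=y_I$ on $R_I$. Each $F_I$ is strongly monotone. In particular, $\Theta_{\nu,I}$ is strongly convex in $x^\nu$.*

*Proof.* If $x\in R_I$, then $y_I(x)$ satisfies the follower's KKT conditions. For arbitrary $x$, Carathéodory's theorem, applied modulo the range of $A^T$, gives a KKT multiplier supported on a basis $I$ of active constraints. Then $x\in R_I$.

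The last assertions follow as in [1, Lemma 4.1]. For a direction $\delta$, put $z^\nu=D_\nu^T\delta^\nu$ and $z=\sum_\nu z^\nu$. The quadratic form of the Jacobian of $F_I-F_\omega$ is $z^TQ_Iz+\sum_\nu(z^\nu)^TQ_Iz^\nu\ge0$. □

Leader $\nu$'s problem thus splits into the strongly convex programs
$$\mathrm{QP}_{\nu,I}(x):\qquad\underset{\xi}{\text{minimize}}\quad\Theta_{\nu,I}(\xi,x^{-\nu})\qquad\text{subject to}\quad\xi\in X^\nu,\ \ (\xi,x^{-\nu})\in R_I .$$
Write the constraints as $C\xi\ge\gamma(x)$, where $C$ is constant and $\gamma$ is affine.

A *pattern* is a triple $\sigma=(\nu,I,J)$, where $J$ indexes linearly independent rows of $C$. Let $\xi_\sigma(x)$ minimize the above objective subject only to $C_J\xi=\gamma_J(x)$, and let $\lambda_\sigma(x)$ be the multiplier. Both are affine in $x$. Define the polyhedron and the quadratic polynomial
$$P_\sigma=\{x:C\xi_\sigma(x)\ge\gamma(x)\},\qquad\vartheta_\sigma(x)=\Theta_{\nu,I}(\xi_\sigma(x),x^{-\nu}).$$
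For rational data, these objects are computable from $\sigma$ in polynomial time by linear algebra.

**Lemma 3.2.** *Let $I_0$ be a basis and $x\in X\cap R_{I_0}$. Then $x\in\mathcal E$ if and only if, for every pattern $\sigma=(\nu,I,J)$,*
$$x\in P_\sigma\ \Longrightarrow\ \vartheta_\sigma(x)\ge\Theta_{\nu,I_0}(x).\tag{2}$$

*Proof.* If $x\in P_\sigma$, then $\xi_\sigma(x)$ is a feasible deviation with cost $\vartheta_\sigma(x)$. So (2) is necessary. Conversely, every deviation is feasible for some $\mathrm{QP}_{\nu,I}(x)$. By the KKT conditions and Carathéodory's theorem, the solution of that program is $\xi_\sigma(x)$ for a pattern with $x\in P_\sigma$ and $\lambda_\sigma(x)\ge0$. So (2) is sufficient. □

Hence $\mathcal E$ is semialgebraic. It is closed because each $\Theta_\nu$ is continuous.

Our constructions use an *orthant follower*. By this we mean that $m=k$, the constraints are $y\ge0$, and $B$ is $1/(2\Lambda)$ times the identity for some $\Lambda>0$. Then
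$$y(x)=2\Lambda\Big(\sum_\nu D_\nu^Tx^\nu-c\Big)_+ .$$

**Lemma 3.3.** *Let $f$ be Lipschitz with constant less than $\Lambda$ on a compact interval $Z\subset[1,\infty)$, and let $\tau\in\mathbb R$. The unique minimizer over $Z$ of $f(z)-\Lambda z+2\Lambda z(z-\tau)_+$ is the point of $Z$ nearest to $\tau$.*

*Proof.* The function is strictly decreasing to the left of $\tau$. To the right of $\tau$, its last term has derivative at least $2\Lambda$, so the function is strictly increasing. □

## 4 Games with One Inequality Constraint

For $k=0$, the unique equilibrium is the solution of VI$(X,F_\emptyset)$, as in [1]. The same holds for $k=1$ if $G$ lies in the row space of $A$, because the inequality is then redundant.

Let $k=1$, and exclude that case. Put $w(x)=Gy_\emptyset(x)+g$. Then $y_{\{1\}}=y_\emptyset+Q_\emptyset G^T\lambda_{\{1\}}$ with $\lambda_{\{1\}}=-w/(GQ_\emptyset G^T)$. Hence $R_\emptyset=\{w\ge0\}$ and $R_{\{1\}}=\{w\le0\}$.

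**Theorem 4.1.** *Let $k=1$.*

(a) *An equilibrium with $w(x)\ne0$ is the unique solution of* VI$(X,F_\emptyset)$ *or of* VI$(X,F_{\{1\}})$.

(b) *A point with $w(x)=0$ is an equilibrium if and only if, for some $\mu,\mu'\in\mathbb R^N_+$, it solves both*
$$\mathrm{VI}\big(X,\ F_\emptyset-(\mu_\nu\nabla_{x^\nu}w)_{\nu=1}^N\big)\quad\text{and}\quad\mathrm{VI}\big(X,\ F_{\{1\}}+(\mu'_\nu\nabla_{x^\nu}w)_{\nu=1}^N\big).$$

(c) *$\mathcal E$ is a finite union of polyhedra. For rational data, it is empty or contains a rational point of polynomial size. The existence problem lies in* NP*, and it lies in* P *if the leaders have only equality constraints.*

*Proof.* (a) Near $x$, each $\Theta_\nu$ equals $\Theta_{\nu,I}$ for one and the same $I$. The leaders' first-order conditions give VI$(X,F_I)$.

(b) The point lies in both pieces. It is therefore an equilibrium iff each $x^\nu$ solves both $\mathrm{QP}_{\nu,\emptyset}(x)$ and $\mathrm{QP}_{\nu,\{1\}}(x)$. The two VIs are the optimality conditions of these convex programs, with multipliers $\mu_\nu,\mu'_\nu$ for the active constraint on $w$.

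(c) The conditions in (b) form a linear system of polynomial size, with complementarity conditions for the inequalities that define $X$. Each choice of complementary indices gives a polyhedron. Part (a) adds at most two points, which Proposition 2.1(a) computes. A rational candidate is checked by solving $2N$ convex quadratic programs. If $X$ has no inequalities, then (b) is a linear feasibility problem. □

The next proof uses a device of Sugishita and Carvalho [11]: one real parameter encodes a truth assignment by its ternary digits, and a convex program with rapidly decreasing weights decodes it. Here the parameter moves along the kink of the follower's response.

**Theorem 4.2.** *For $k=1$, the existence problem is* NP*-complete. It is* NP*-hard for two leaders with bounded strategy sets and an orthant follower with a single variable.*

*Proof.* Membership is Theorem 4.1. For hardness, take a CNF formula in $p\ge1$ variables, none of which occurs twice in a clause.

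*Step 1: encoding.* For $r\in\mathbb R$, put $r_0=r$ and
$$b_i=(3r_{i-1}-1)_+-(3r_{i-1}-2)_+\in[0,1],\qquad r_i=3r_{i-1}-2b_i\qquad(i=1,\dots,p).$$
Give each literal the value $b_i$ or $1-b_i$, and let $s_K$ be the sum of the values in clause $K$. Set
$$h(r)=\sum_i\min\{b_i,1-b_i\}+\sum_K(1-s_K)_+ .$$

Suppose that the formula is unsatisfiable. Rounding $b$ falsifies some clause $K$, and the first sum is at least $s_K$. Hence $h\ge1$ everywhere. On the other hand, a satisfying assignment $b$ is reproduced by
$$r^*=3^{-p}+2\sum_ib_i3^{-i}\in[3^{-p},1],$$
as one sees by running the recursion backwards from $r_p=1$. Then $h(r^*)=0$.

Since $\min\{b,1-b\}=b-(2b-1)_+$ and $h\ge0$, we can write $h=\phi_q$, where $q\ge p$ and
$$\phi_j(r)=\big(\ell_j(r,\phi_1(r),\dots,\phi_{j-1}(r))\big)_+\qquad(j=1,\dots,q).$$
The $\ell_j$ are integer affine functions of polynomial total size. Let $\Gamma\ge3$ bound the sum of the absolute values of the coefficients of each $\ell_j$, including the constant term, and put $V=\Gamma^q$. On $[-1,1]$, each $\phi_j$ is bounded by $V$ and is $V$-Lipschitz. Put
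$$W_j=2V(2qV+1)^{q-j},\qquad\Lambda=7+2V\sum_jW_j .$$

*Step 2: the game.* The follower responds with $y=2\Lambda(t+z-2)_+$. Leader I chooses $t\in[-2,1]$ and has cost
$$\tfrac18t^2+t(v_q-\tfrac12)+ty .$$
Leader II chooses $z\in[1,3]$ and $v\in[0,V]^q$ subject to $v_j\ge\ell_j(2-z,v_1,\dots,v_{j-1})$ for all $j$, and has cost
$$z^2+\sum_j(v_j^2+W_jv_j)-\Lambda z+zy .$$
The Jacobian of $F_\omega$ has the quadratic form $\frac14t^2+tv_q+2z^2+2\|v\|^2$, which is positive definite. The game has polynomial size.

*Step 3: leader II's best response.* Fix $z$, and write $r=2-z$ and $\phi_j=\phi_j(r)$. The vector $\phi$ is feasible. For any feasible $v$, put $e_j=v_j-(\ell_j(r,v_1,\dots,v_{j-1}))_+\ge0$. Then $|v_j-\phi_j-e_j|\le\Gamma\max_{i<j}|v_i-\phi_i|$, and induction gives
$$|v_j-\phi_j-e_j|\le\Gamma^{j-1}\sum_{i<j}e_i\le V\sum_{i<j}e_i .$$
By convexity, and since $0\le2\phi_j\le W_j$, the cost of $v$ exceeds that of $\phi$ by at least
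$$\sum_j(W_j+2\phi_j)(v_j-\phi_j)\ \ge\ \sum_ie_i\Big(W_i-2V\sum_{j>i}W_j\Big).$$
Every bracket on the right is positive, and $e=0$ implies $v=\phi$. So $\phi$ is the unique optimal $v$.

After substituting it, the first two terms of the cost are Lipschitz in $z$ with constant at most $\Lambda-1$. By Lemma 3.3, the unique best response is $z=\min\{3,2-t\}$, $v=\phi(2-z)$.

*Step 4: an equilibrium implies satisfiability.* We distinguish three cases.

- Let $t<-1$. Then $z=3$ and $y=0$. Moving to $-\frac12$ changes leader I's cost by at most $\frac32V-\frac12\Lambda<0$, which is impossible.
- Let $-1\le t<0$. Then $z=2-t$, and a deviation $t'$ has payment $2\Lambda t'(t'-t)_+$. At the interior point $t'=t$, the right derivative of the cost minus the left derivative is $2\Lambda t<0$. This is impossible at a minimizer.
- Let $t\ge0$. Then $v_q=h(t)$, and the left derivative $t/4+h(t)-\frac12$ must be nonpositive. So $h(t)<1$, and the formula is satisfiable.

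*Step 5: satisfiability implies an equilibrium.* Take $t=r^*$ and leader II's best response, so that $v_q=0$. For $t'<t$, the derivative of leader I's cost is $t'/4-\frac12<0$. For $t'>t$, it is at least $2\Lambda3^{-p}-\frac12>0$. Thus $t$ is a best response. □

## 5 Games with a Fixed Number of Inequality Constraints

A second inequality changes the picture. We use one inequality to create a whole cube of candidate equilibria, as in Nash's demand game [20] and in [3]. The other offers distant deviations that are never taken in equilibrium. Requiring them to be unprofitable imposes quadratic inequalities of either curvature on the cube.

**Definition 5.1.** *A test on $[0,1]^q$ is a function*
$$T(t;s)=f(t)+t^TEs,\qquad t=(u,v)\in[0,1]^r\times[0,1]^{r'},\quad s\in[0,1]^q,$$
*where $f$ is a strongly convex quadratic function, $r\ge1$ and $r'\ge0$. The components of $u$ are called switches. The point $s$ passes the test iff*
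$$\min_vT(u,v;s)\ \ge\ \min_vT(0,v;s)\qquad\text{for all }u\in\{0,1\}^r .$$

**Lemma 5.1.** *Let $S\subseteq[0,1]^q$ be the set of points that pass all of finitely many tests $T_j$. There is a game with an orthant follower and bounded boxes as the leaders' strategy sets, together with an affine map that takes $\mathcal E$ homeomorphically onto $S$. Either of the following can be arranged:*

(a) *$N=2$;*

(b) *$k=2$ and every leader has at most two variables, provided that every test has $r=1$ and $r'\le1$.*

*For rational tests, the construction is rational and takes polynomial time.*

*Proof.* *Step 1: the game.* Partition $\{1,\dots,q\}$ into groups $H$. Partition the switches of all tests into groups $U$, each containing at most one switch of any given test. Introduce variables $p_H\in[0,|H|]$ and $d_U\in[0,|U|]$, and put
$$w_H=\sum_{i\in H}s_i+p_H-|H|,\qquad w_U=\sum_{u\in U}u+d_U-|U|-\tfrac12 .$$
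The follower has one variable per group, with responses $y_H=2\Lambda(w_H)_+$ and $y_U=2\Lambda(w_U)_+$. There are four kinds of leaders.

| Leader | Strategy | Cost |
|---|---|---|
| holder $i\in H$ | $s_i$ | $\kappa s_i^2-\Lambda s_i+(1+s_i)y_H$ |
| balancer $H$ | $p_H$ | $p_H^2-\Lambda p_H+(1+p_H)y_H$ |
| damper $U$ | $d_U$ | $d_U^2-\Lambda d_U+(1+d_U)y_U$ |
| tester $j$ | $t^j=(u^j,v^j)$ | $T_j(t^j;s)+\sum_l\big[2\Lambda u^j_l+(u^j_l-3)y_{U(j,l)}\big]$ |

Here $U(j,l)$ is the group of the switch $u_l^j$. In the translated variables $1+s_i$, $1+p_H$, $1+d_U$, $u^j_l-3$ and $v^j$, this is a game of Section 2.1 with an orthant follower.

Let $\hat C$ be the block diagonal matrix of the Hessians of the tests in $t$, and let $\hat E$ stack their matrices $E$. The Jacobian of $F_\omega$ has the quadratic form
$$2\kappa\|s\|^2+2\|p\|^2+2\|d\|^2+t^T\hat Ct+t^T\hat Es .$$
It is positive definite if $8\kappa>\operatorname{tr}(\hat E^T\hat C^{-1}\hat E)$. Fix such a $\kappa$. Then take $\Lambda$ larger than $2\kappa$, than all $2|H|$ and $2|U|$, and than all values of $|\partial T_j/\partial u^j_l|$ on the unit cubes.

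*Step 2: holders and balancers.* By Lemma 3.3, each member of a group $H$, including its balancer, brings $w_H$ as close to zero as its interval permits. Suppose that all of them play best responses. If $w_H<0$, all are at their upper bounds, which gives $w_H=|H|$. If $w_H>0$, all are at their lower bounds, which gives $w_H=-|H|$. Both are contradictions.

So these leaders all play best responses iff $w_H=0$. For every $s\in[0,1]^q$, exactly one feasible $p$ achieves this for all $H$.

*Step 3: the switches are zero in equilibrium.* By Lemma 3.3, $w_U>0$ would force $d_U=0$, and then $w_U\le-\frac12$. Hence every $y_U$ vanishes in equilibrium.

Since $u^j_l-3<0$, the cost of tester $j$ never exceeds
$$\widetilde T_j=T_j+2\Lambda\sum_lu^j_l ,$$
and the two agree at the equilibrium. Therefore the equilibrium strategy of tester $j$ also minimizes $\widetilde T_j$. This function is strictly increasing in each switch. So $u^j=0$, and $v^j$ is the unique minimizer of $T_j(0,\cdot\,;s)$. When all switches are zero, the unique best response of damper $U$ is $d_U=|U|$.

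Thus each $s\in[0,1]^q$ determines exactly one candidate equilibrium. At this candidate, all leaders other than the testers play best responses.

*Step 4: the testers' deviations.* At the candidate, a deviation of tester $j$ gives $w_{U(j,l)}=u^j_l-\frac12$. Its cost is therefore
$$T_j(u^j,v^j;s)+2\Lambda\sum_l\chi(u^j_l),\qquad\chi(u)=u-(3-u)(u-\tfrac12)_+ .$$
We have $\chi(0)=\chi(1)=0$. Moreover, $\chi'=1$ on $(0,\frac12)$, and $\chi'(u)=2u-\frac52\le-\frac12$ on $(\frac12,1)$. By the choice of $\Lambda$, the cost increases on $[0,\frac12]$ and decreases on $[\frac12,1]$ in each switch. Its minimum is thus attained at a binary $u^j$, where the cost equals $T_j$.

So tester $j$ plays a best response iff $s$ passes $T_j$. The map $x\mapsto s$ is a continuous bijection from the compact set $\mathcal E$ onto $S$, and hence a homeomorphism.

*Step 5: the two cases.* For (b), take a single group $H$ and a single group $U$.

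For (a), let all groups be singletons. Merge the holders and dampers into leader I, and the balancers and testers into leader II, adding their costs. No member's cost involves the variables of another member of the same merged leader. Hence merging changes neither $\mathcal E$ nor $F_\omega$. □

**Remark 5.1.** In the market model of [1], each $\omega_\nu$ depends on $x^\nu$ alone. The games above can be given this form, with the same $N$ and $k$, by adding unconstrained follower variables.

Write $\hat t,\hat s$ for the translated variables. For each entry $\hat E_{li}$, add a follower variable with cost $\frac12y^2$, paid at rate $\varepsilon\hat t_l$ by the tester and at rate $\varepsilon^{-1}\hat E_{li}\hat s_i$ by the holder. The tester then pays $\varepsilon^2\hat t_l^2+\hat E_{li}\hat t_l\hat s_i$. Up to terms independent of $t$, this is the required $\hat E_{li}t_ls_i$, plus $\varepsilon^2t_l^2$ and a linear term in $t_l$. Remove the term $t^TEs$ from the tester's $\omega_\nu$, and subtract these extra terms as well. The result is still strongly convex for small $\varepsilon>0$. The holder's additional payment is smooth, so Step 2 remains valid after enlarging $\Lambda$.

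**Lemma 5.2.** *For a system of quadratic equations and weak inequalities on a bounded box, there are tests with $r=1$ and $r'\le1$ whose set of passing points is mapped bijectively onto the solution set by an affine map. Variables with range $[0,1]$ remain coordinates of $s$. For rational data, the construction is rational and takes polynomial time.*

*Proof.* Rescale the box to the unit cube. For $i\le j$, add variables $\alpha_{ij},\beta_{ij}\in[0,1]$ with $2\alpha_{ij}=s_i+s_j$ and $\beta_{ij}=\alpha_{ij}^2$. They are uniquely determined, and
$$s_is_j=2\beta_{ij}-\tfrac12(\beta_{ii}+\beta_{jj}).$$
Include the new variables in $s$. The system then consists of conditions $\ell(s)\ge0$ and $\ell(s)\pm s_i^2\ge0$ with $\ell$ affine.

The test $u^2-u+u\ell(s)$ is passed iff $\ell(s)\ge0$. For the other conditions, use
$$T^+=2(u^2-u)+u\ell(s)+v^2+2v(u-s_i),$$
$$T^-=2(u^2-u)+u\ell(s)+v^2+2v(1-u-s_i).$$
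Their quadratic parts in $(u,v)$ are $u^2+(u\pm v)^2$, so both are tests. The minimum of $T^+$ over $v\in[0,1]$ is $-s_i^2$ at $u=0$ and $\ell(s)$ at $u=1$. The minimum of $T^-$ is $0$ at $u=0$ and $\ell(s)-s_i^2$ at $u=1$. So $s$ passes $T^\pm$ iff $\ell(s)\pm s_i^2\ge0$. □

**Theorem 5.1.** *Let $S$ be a compact semialgebraic set. There is a game with an orthant follower and $k=2$, in which every leader chooses at most two variables from a bounded box, such that an affine map takes $\mathcal E$ homeomorphically onto $S$. If $S$ is a finite union of sets defined by weak polynomial inequalities with rational coefficients, then the game and the map are rational.*

*The same holds with $N=2$ if $k$ and the leaders' dimensions may depend on $S$.*

*Proof.* By Proposition 2.1(e), $S=\{\xi:\max_i\min_jf_{ij}(\xi)\ge0\}$ for some polynomials $f_{ij}$. Evaluate this expression by sums, products, maxima and minima of two arguments, and introduce a variable for each intermediate value.

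Each step is a quadratic condition. For example, $\gamma=\max\{\alpha,\beta\}$ iff $\gamma\ge\alpha$, $\gamma\ge\beta$ and $(\gamma-\alpha)(\gamma-\beta)=0$. The intermediate values are continuous functions of $\xi$, so they are bounded on $S$. We obtain a quadratic system on a bounded box whose solution set projects bijectively onto $S$. Now apply Lemmas 5.2 and 5.1. □

**Corollary 5.1.**

(a) *For every real algebraic number $\alpha$, there is a rational game with $k=2$ that has a unique equilibrium, whose coordinates generate a field containing $\alpha$.*

(b) *There is a rational game with $k=2$ for which $\mathcal E$ is not the affine image of the solution set of any linear complementarity problem, affine VI on a polyhedron, or mixed-integer linear program.*

*Proof.* For (a), describe $S=\{\alpha\}$ by a minimal polynomial and a rational isolating interval. For (b), let $S$ be the unit circle. The listed solution sets and their affine images are countable unions of polyhedra, and a circle is not. □

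By Theorem 4.1, neither conclusion holds for $k\le1$. For the complexity results we use the standard device of repeated squaring.

**Lemma 5.3.** *From $\Phi(b,\xi)$ one can compute in polynomial time a system of quadratic equations on a bounded box whose solution set projects onto $\{b\in\{0,1\}^p:\exists\xi\ \Phi(b,\xi)\}$.*

*Proof.* By Proposition 2.1(c), after enlarging $\xi$, we may assume that $\Phi$ is a system of quadratic equations $f_j(b,\xi)=0$. By Proposition 2.1(d), there is a polynomially bounded $L$ such that, for each binary $b$, the system is unsolvable or has a solution with $\|\xi\|\le2^{2^L}$. Impose
$$b_i^2=b_i,\qquad\eta_0=\tfrac12,\qquad\eta_{l+1}=\eta_l^2\ \ (0\le l<L),\qquad\bar b=\eta_Lb,\qquad\eta_L^2f_j(\bar b/\eta_L,\bar\xi/\eta_L)=0 .$$
The last expressions are quadratic polynomials in $(\eta_L,\bar b,\bar\xi)$, and $\eta_L=2^{-2^L}$. We may thus restrict $b$ to $[0,1]^p$ and all other variables to $[-1,1]$. □

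**Theorem 5.2.** *Fix $k\ge2$. The existence problem is $\exists\mathbb R$-complete if $N$ is part of the input. It is* NP*-complete for every fixed $N\ge2$.*

*Proof.* *Hardness.* Lemma 5.3 with $p=0$, Lemma 5.2 and Lemma 5.1(b) give $\exists\mathbb R$-hardness for $k=2$. Theorem 4.2 gives NP-hardness for $N=2$ and $k=1$. To increase $N$ or $k$, add leaders or nonnegative follower variables that interact with nothing else.

*Membership in $\exists\mathbb R$.* There are at most $2^k$ bases. An existential formula of polynomial size states that $x\in X\cap R_{I_0}$ for some basis $I_0$, and that each $\mathrm{QP}_{\nu,I}(x)$ has either a Farkas certificate of infeasibility or a KKT point with value at least $\Theta_{\nu,I_0}(x)$.

*Membership in* NP *for fixed $N$.* Let $x^*\in\mathcal E\cap R_{I_0}$. Write $R_{I_0}=\{x:\sum_\nu M_\nu x^\nu\ge\beta\}$, with $k$ rows. Let $\mathcal L$ be the affine subspace defined by the constraints of $X$ that are active at $x^*$, and let $\mathcal L_0$ be its direction space.

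Each $x^{*,\nu}$ solves $\mathrm{QP}_{\nu,I_0}(x^*)$. Hence, for some $\mu=(\mu^1,\dots,\mu^N)\in\mathbb R^{Nk}$, the point $x^*$ satisfies
$$x\in\mathcal L,\qquad F_{I_0}(x)-(M_\nu^T\mu^\nu)_{\nu=1}^N\ \perp\ \mathcal L_0 .$$
By Lemma 3.1, this linear system has a unique solution $x(\mu)$ for every $\mu$. The map $x(\mu)$ is affine and can be computed in polynomial time.

The certificate lists $I_0$, the active constraints, and one of the following for each pair $(\nu,I)$.

- A vector $\lambda\ge0$ with $C^T\lambda=0$. It imposes $\lambda^T\gamma(x)>0$, which proves that $\mathrm{QP}_{\nu,I}(x)$ is infeasible. An extreme ray suffices, so $\lambda$ can be taken rational of polynomial size.
- A pattern $\sigma=(\nu,I,J)$. It imposes $x\in P_\sigma$, $\lambda_\sigma(x)\ge0$ and $\vartheta_\sigma(x)\ge\Theta_{\nu,I_0}(x)$.

Add the condition $x\in X\cap R_{I_0}$ and substitute $x=x(\mu)$. This gives a system of linear and quadratic inequalities in $Nk$ variables, which is decided in polynomial time by Proposition 2.1(b). Every solution yields an equilibrium, and the certificate read off from $x^*$ yields a solvable system. □

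## 6 Games with Arbitrarily Many Inequality Constraints

When $k$ is part of the input, (2) consists of exponentially many conditions on a real vector, whereas the universal part of (1) can read only bits. We bridge this gap by linearizing (2) and describing a suitable cone by short integer vectors. Locating a real vector in a large hyperplane arrangement with small coefficients is an idea from the theory of additive real machines; see Fournier and Koiran [21].

**Lemma 6.1.** *The existence problem belongs to $\exists\mathbb R^{\rm NP}$.*

*Proof.* Put $d=1+n+n^2$ and $\pi(x)=(1,x,xx^T)\in\mathbb R^d$. Every polynomial $f$ of degree at most two can be written, by a fixed rule, as $f=\hat f\circ\pi$ with a linear form $\hat f$.

Fix a basis $I_0$. Let $\mathcal F$ consist of the affine functions whose nonnegativity defines $X$, $R_{I_0}$ and the sets $P_\sigma$, together with the differences $\vartheta_\sigma-\Theta_{\nu,I_0}$. The family $\mathcal F$ may be exponentially large, but each member has polynomial size. By Lemma 3.2, the statement $x\in\mathcal E\cap R_{I_0}$ is a Boolean condition on the signs of $f(x)$, $f\in\mathcal F$. Call $z\in\mathbb R^d$ *good* iff the signs of $\hat f(z)$ satisfy this condition.

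We claim that $\mathcal E\ne\emptyset$ iff there are a basis $I_0$ and vectors $z_1,\dots,z_d\in\mathbb Z^d$ of polynomial size such that the cone $\mathcal K=\{\sum_i\alpha_iz_i:\ \text{all }\alpha_i>0\}$ has two properties:

(i) $\pi(x)\in\mathcal K$ for some $x\in\mathbb R^n$;

(ii) every point of $\mathcal K$ is good.

If (i) and (ii) hold, then $\pi(x)$ is good, so $x\in\mathcal E$.

Conversely, let $x\in\mathcal E\cap R_{I_0}$ and $z=\pi(x)$. Consider all forms $\hat f$ and all coordinate forms. Define a cone $\mathcal C$ by requiring each of them to be nonnegative, zero or nonpositive, according as it is positive, zero or negative at $z$. This polyhedral cone contains $z$, and it is pointed because it lies in an orthant.

Each extreme ray of $\mathcal C$ is determined by $d-1$ of the forms. By Cramer's rule, it has an integer generator of polynomial size. By Carathéodory's theorem, $z$ is a combination of at most $d$ such generators with positive coefficients. Pad this list with zero vectors to obtain $z_1,\dots,z_d$. Then (i) holds.

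A form that vanishes at $z$ vanishes at every $z_i$. A form that is positive at $z$ is nonnegative at every $z_i$ and positive at one of them, so it is positive on $\mathcal K$. Negative forms behave in the same way. Thus every point of $\mathcal K$ has the same signs as $z$, which proves (ii) and the claim.

Let a bit string $b$ encode $I_0,z_1,\dots,z_d$. Property (i) is an existential formula in $(x,\alpha)$ with parameters $b$.

Property (ii), together with the requirement that $I_0$ be a basis, is a coNP property of the game and $b$. Indeed, a failure of (ii) is witnessed by naming a violated inequality of $X\cap R_{I_0}$, or a pattern for which (2) fails. Given this name, the existence of a violating point in $\mathcal K$ is a system of weak and strict linear inequalities in $\alpha$, which is decidable in polynomial time. The Cook–Levin construction supplies a circuit $\Psi$, and we obtain a sentence (1). □

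**Theorem 6.1.** *When $k$ is part of the input, the existence problem is $\exists\mathbb R^{\rm NP}$-complete. It is $\exists\mathbb R^{\rm NP}$-hard for two leaders with bounded boxes as strategy sets and an orthant follower.*

*Proof.* By Lemma 6.1, it remains to reduce (1) to the existence problem.

Write $\Psi$ with NAND gates. For binary values, $\gamma=\mathrm{NAND}(\alpha,\beta)$ iff $\alpha+\beta+2\gamma-\gamma'=2$ for some binary $\gamma'$. Collect these equations and require the output to be zero. We obtain an integer matrix $M$ with $r\ge1$ columns and an integer affine map $\rho$ such that, for binary $b$,
$$\forall b'\ \Psi(b,b')\quad\Longleftrightarrow\quad\|Mu'-\rho(b)\|^2\ge1\ \text{ for all }u'\in\{0,1\}^r .\tag{3}$$

Let $K\ge1$ be an upper bound of polynomial size for $\|\rho(b)\|^2$ on $[0,1]^p$. To the system of Lemma 5.3, add a variable $\theta\in[0,1]$ and the equation $K\theta=\|\rho(b)\|^2$. Convert the system into tests by Lemma 5.2, so that $b$ and $\theta$ are coordinates of $s$.

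Add one further test, with switches $u=(u_0,u')=(u_0,u_1,\dots,u_r)$ and no variables $v$:
$$T=\|Mu'\|^2-2\rho(b)^TMu'+u_0(K\theta-1)+K(1-u_0)\sum_{l=1}^ru_l+Kr\sum_{l=0}^r(u_l^2-u_l).$$
It has the form required by Definition 5.1, and the last term makes it strongly convex.

Let $s$ pass the other tests, and let $u$ be binary. There are three cases.

- If $u=0$, then $T=0$.
- If $u_0=0$ and $u'\ne0$, then $T\ge K-\|\rho(b)\|^2\ge0$.
- If $u_0=1$, then $T=\|Mu'-\rho(b)\|^2-1$.

By (3), $s$ passes $T$ iff $\Psi(b,b')$ holds for all $b'$. Hence some point passes all tests iff (1) is true. Lemma 5.1(a) completes the reduction. □

Theorems 4.2, 5.2 and 6.1 establish Table 1, since leaders who interact with nothing else can always be added.

## 7 An Illustrative Example

We apply Lemma 5.1 to the tests for $s^2\ge\frac12$ and $s^2\le\frac12$, with $\kappa=2$ and $\Lambda=5$. As in Step 5 of its proof, we may merge the holder with the damper, and the balancer with the first tester. This gives three leaders and a follower with the response
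$$y_1=10(s+p-1)_+,\qquad y_2=10(u_1+u_2+d-\tfrac52)_+ .$$
Leader I chooses $(s,d)\in[0,1]\times[0,2]$, leader II chooses $(p,u_1,v_1)\in[0,1]^3$, and leader III chooses $(u_2,v_2)\in[0,1]^2$. Their costs are
$$\begin{aligned}
\Theta_{\rm I}&=2s^2-5s+d^2-5d+(1+s)y_1+(1+d)y_2,\\
\Theta_{\rm II}&=p^2-5p+2u_1^2+\tfrac{15}2u_1+v_1^2+2v_1(u_1-s)+(1+p)y_1+(u_1-3)y_2,\\
\Theta_{\rm III}&=2u_2^2+\tfrac{17}2u_2+v_2^2+2v_2(1-u_2-s)+(u_2-3)y_2 .
\end{aligned}$$

The candidates are
$$p=1-s,\qquad d=2,\qquad u_1=u_2=v_2=0,\qquad v_1=s\qquad(0\le s\le1).$$
At each of them every leader is at a local minimum, so stationarity conditions do not distinguish between them. By jumping to $(u_1,v_1)=(1,0)$, leader II changes its cost by $s^2-\frac12$. By jumping to $(u_2,v_2)=(1,s)$, leader III changes its cost by $\frac12-s^2$.

The game therefore has exactly one L/F Nash equilibrium, and it has $s=1/\sqrt2$. A procedure that ends by solving a strongly monotone affine VI with rational data, such as the heuristic of [1, Remark 5.2], cannot return this point. If the coefficient $\frac{17}2$ is replaced by $8$, there is no equilibrium.

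## 8 Conclusions

For the quadratic games of Assumption 2.1, an exact description by affine variational inequalities survives one inequality in the follower's problem and fails in general with two. With two inequalities and sufficiently many leaders, every compact semialgebraic set is homeomorphic to an equilibrium set. The existence problem passes from NP-completeness through $\exists\mathbb R$-completeness to $\exists\mathbb R^{\rm NP}$-completeness, as recorded in Table 1.

These are worst-case results about exact equilibria, and the reduction in Theorem 4.2 uses coefficients of exponential magnitude. We have not determined the complexity of approximate equilibria, nor that of the particular electricity market model of [1] with nonnegative quantities.
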